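# Closed-form MMSE estimators for unrolled convolutional networks of any depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen, Do, Pauwels and Weiss computed the minimum mean square error (MMSE) estimator among local, translation equivariant maps applied once to a linear pre-inverse of the data. Unrolled solvers alternate several such maps with data-consistency steps, and are in general neither local nor equivariant. We compute their MMSE estimator in closed form for every depth, forward operator and pre-inverse, with no rank assumption. Depth one gives back the known formula. The answer is the same for measurable modules with any number of channels and for ReLU modules with single-channel iterates: every risk-minimizing sequence converges to it. We evaluate the formula for inpainting, deconvolution and Cartesian Fourier sampling, and bound its test risk for every image distribution. In a deconvolution example, the optimal one-step network generalizes from polynomially many images, while the optimal two-step network needs exponentially many.

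## 1 Introduction

Images are indexed by the periodic grid $\Omega=\mathbb Z_H\times\mathbb Z_W$, with $N=HW$ pixels. Their values lie in a bounded interval, which we take to be $[0,1]$. An image $\mathbf x$ is observed through a matrix $A\in\mathbb R^{M\times N}$:

$$\mathbf y=A\mathbf x+\mathbf e,\qquad \mathbf e\sim\mathcal N(0,\sigma^2 I_M),\quad \sigma>0,\tag{1}$$

with $\mathbf e$ independent of $\mathbf x$.

Let $\Delta\subset\Omega$ be the square $\{-r,\dots,r\}^2$ and let $P=|\Delta|$. A *module* is a local and translation equivariant map, $\phi(z)[n]=f\big((z[n+\delta])_{\delta\in\Delta}\big)$ with $f$ Borel. It models a convolutional network with receptive field $\Delta$. Given $B\in\mathbb R^{N\times M}$ and $G\in\mathbb R^{N\times N}$, an *unrolled network* of depth $K$ computes

$$z^0=0,\qquad z^k=\phi_k\big(By+Gz^{k-1}\big),\qquad F(y)=z^K.\tag{2}$$

We allow any $G$. The usual choice is $G=I-BA$, for which the argument of $\phi_k$ is $z^{k-1}+B(y-Az^{k-1})$. This is a gradient step when $B=\tau A^\top$, a proximal step when $B=(A^\top A+\lambda I)^{-1}A^\top$, and a projection when $B=A^+$. Schemes of this kind are standard in imaging (Schlemper et al., 2018; Adler & Öktem, 2018; Aggarwal et al., 2019).

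**Unrolled MMSE estimators.** Let $\mathbf x$ be uniform on a finite dataset $\mathcal D$. The training risk is $R(F)=\mathbb E\|F(\mathbf y)-\mathbf x\|^2$, and $L^2$ denotes the maps $\mathbb R^M\to\mathbb R^N$ that are square integrable for the law of $\mathbf y$.

**Definition 1.1.** A map $\hat x$ is the *MMSE estimator of a class* $\mathcal M$ if every sequence in $\mathcal M$ whose risk tends to $\inf_{\mathcal M}R$ converges to $\hat x$ in $L^2$. We study the nested classes $\mathcal U_K^{\rm ReLU}\subset\mathcal U_K\subset\mathcal W_K$ below.

| Class | Step | Functions $f_k$ | Channels of $z^1,\dots,z^{K-1}$ |
|---|---|---|---|
| $\mathcal U_K^{\rm ReLU}$ | (2) | finite ReLU networks | one |
| $\mathcal U_K$ | (2) | Borel | one |
| $\mathcal W_K$ | $z^k=\phi_k(By,\,Gz^{k-1})$ | Borel | any finite number, $G$ acting on each |

**Related works.** Kamb & Ganguli (2025) derived the optimal local equivariant denoiser. Nguyen, Do, Pauwels & Weiss (2026), the closest work, extended it to inverse problems. Their LE-MMSE estimator solves the case $K=1$ of (2). Niedoba et al. (2026) and Hunt et al. (2026) study larger families of posterior means, in which the information available to a pixel is prescribed or fitted. Here it has to be derived from the architecture. Karan et al. (2024) analyze unrolled message passing for Gaussian sensing matrices and product priors in high dimension. We know of no earlier closed form for the optimum over (2) with $K\ge2$ and general operators.

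Several of our tools come from the theory of graph networks. The views of Section 3.1 are weighted, symbolic versions of unfolding trees. Approximation in probability by coding quantized trees is due to Scarselli et al. (2009); see also D'Inverno et al. (2021), and Bravo et al. (2024) for one-dimensional features. Loukas (2020) and Abboud et al. (2021) showed the power of distinct node labels, which the measurement noise supplies here. Encoding multisets by moments follows Zaheer et al. (2017) and Maron et al. (2019). Section 4 uses an importance sampling argument found in Agapiou et al. (2017).

**Contributions.**

1. The output of (2) depends nonlinearly on the modules. We show that the three classes nevertheless have the same closure in $L^2$, an explicit linear space (Proposition 3.3).
2. We obtain their common MMSE estimator in closed form for all $K,A,B,G$ (Theorem 3.4). The proof also covers strides, skip connections and primal-dual schemes.
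3. We determine how the physics shapes the receptive field and restricts weight sharing (Corollaries 3.7 and 3.8).
4. We prove a distribution-free bound on the test risk, and an exponential gap between one and two steps (Section 4).

All proofs are in the appendix.

## 2 One-step estimators

Write $\Pi_nz=(z[n+\delta])_{\delta\in\Delta}$ and $(T_gz)[n]=z[n-g]$. The Gaussian density $\mathcal N(\cdot\,;\mu,\Sigma)$ is taken with respect to Lebesgue measure on $\mu+\operatorname{Im}\Sigma$, and is zero elsewhere. Weights given up to proportionality are normalized to sum to one.

**Theorem 2.1** (Nguyen et al., 2026). *If the matrices $\Pi_nB$ have a common positive rank, then $R$ is minimized over $\mathcal U_1$ by the LE-MMSE estimator*

$$\hat x_{\rm LE}(y)[n']=\sum_{x\in\mathcal D}\sum_{n\in\Omega}x[n]\,w_{n',n}(x|y),\qquad w_{n',n}\propto\mathcal N\big(\Pi_{n'}By;\ \Pi_nBAx,\ \sigma^2\Pi_nBB^\top\Pi_n^\top\big).\tag{3}$$

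They also give a version stratified by rank. Formula (3) makes sense for a patch $\Delta$ of any shape.

For a subgroup $\mathcal G$ of $\Omega$, the same work gives the optimal $\mathcal G$-equivariant estimator:

$$\hat x_{\mathcal G}(y)=\sum_{x\in\mathcal D}\sum_{g\in\mathcal G}T_gx\;w_g(x|y),\qquad w_g\propto\mathcal N\big(T_g^{-1}By;\ BAx,\ \sigma^2BB^\top\big).\tag{4}$$

For $\mathcal G=\{0\}$ this is the unconstrained MMSE. For $\mathcal G=\Omega$ it is called the E-MMSE, and it equals (3) with $\Delta=\Omega$. The estimators (4) *memorize*: their outputs are convex combinations of shifted training images.

## 3 Unrolled MMSE estimators

### 3.1 Functional constraints: views and matchings

Let $b_p$ be row $p$ of $B$. We call these rows *letters*; equal rows are the same letter.

**Definition 3.1** (View). The view of pixel $n$ after $k$ steps is the symbolic expression

$$V_n^k=\Big(b_{n+\delta},\ \sum_{m\in\Omega}G[n+\delta,m]\,\langle V_m^{k-1}\rangle\Big)_{\delta\in\Delta},$$

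where the sum is $0$ for $k=1$. The sum is a formal linear combination: coefficients of equal views are added, and terms with coefficient zero are dropped. We write $V_n=V_n^K$, and $S_n$ for the set of letters occurring in $V_n$.

Let $Q_{n'}$ be the matrix whose rows are the letters $b\in S_{n'}$. For a bijection $\pi:S_{n'}\to S_n$, let $Q_\pi$ be the matrix with rows $\pi(b)$, in the same order. Let $\pi V_{n'}$ be the result of replacing each letter $b$ of $V_{n'}$ by $\pi(b)$.

**Definition 3.2** (Matching). A bijection $\pi:S_{n'}\to S_n$ is a *matching from $n'$ to $n$* if

$$\pi V_{n'}=V_n\qquad\text{and}\qquad\operatorname{Im}Q_\pi=\operatorname{Im}Q_{n'}.$$

We let $\mathcal L(n')$ be the set of all such pairs $(n,\pi)$. It contains $(n',\mathrm{id})$.

These objects depend only on $B,G,\Delta,K$. Two examples show why the definitions take this form.

- Terms can cancel. Let $W$ be even, let $B$ be the orthogonal projection onto images of horizontal period $W/2$, and let $G=I-B$. Then every formal sum vanishes, and depth brings nothing.
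- Matchings need not be translations. If $r=0$, $B=I$, $K\ge2$ and $G$ is the global average, every permutation of the pixels defines a matching.

### 3.2 Constraints and projection

Let $\mathcal X_K$ be the set of $F\in L^2$ such that, for each $n'$, some Borel function $h$ on $\operatorname{Im}Q_{n'}$ satisfies

$$F(y)[n]=h(Q_\pi y)\quad\text{for almost every }y\text{ and all }(n,\pi)\in\mathcal L(n').\tag{5}$$

**Proposition 3.3.** *The set $\mathcal X_K$ is a closed linear subspace of $L^2$. It is the closure of each of $\mathcal U_K^{\rm ReLU}$, $\mathcal U_K\cap L^2$ and $\mathcal W_K\cap L^2$.*

Two facts explain this. First, a module can quantize what it knows and emit widely spaced codes, so that the next module can separate $By$ from $Gz^{k-1}$ although it receives only their sum. Second, distinct letters almost surely take distinct values on $\mathbf y$. These values act as labels, and identify how the overlapping patches summed by $G$ fit together.

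### 3.3 The closed form

**Theorem 3.4** (Closed form of the unrolled MMSE). *For any $K\ge1$ and any $A,B,G$, define*

$$\hat x_K(y)[n']=\sum_{x\in\mathcal D}\ \sum_{(n,\pi)\in\mathcal L(n')}x[n]\;w_{n',n,\pi}(x|y),\qquad w_{n',n,\pi}\propto\mathcal N\big(Q_{n'}y;\ Q_\pi Ax,\ \sigma^2Q_\pi Q_\pi^\top\big).\tag{6}$$

1. *The map $\hat x_K$ agrees almost everywhere with an element of $\mathcal W_K$, and every $F\in\mathcal W_K\cup\mathcal X_K$ satisfies*
$$R(F)=R(\hat x_K)+\mathbb E\|F(\mathbf y)-\hat x_K(\mathbf y)\|^2.\tag{7}$$
2. *The infimum of $R$ over each of $\mathcal U_K^{\rm ReLU}$, $\mathcal U_K$ and $\mathcal W_K$ is $R(\hat x_K)$. Hence $\hat x_K$ is the MMSE estimator of all three classes.*
3. *Suppose that the rows of $B$ are distinct and $G$ has no zero row. Then $\hat x_K$ is also the MMSE estimator of the networks (2) that use the same ReLU module at every step and clip their output to $[0,1]$.*

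**Remark 3.5** (Depth one). For $K=1$, a matching must send $b_{n'+\delta}$ to $b_{n+\delta}$. It exists exactly when $\operatorname{Im}\Pi_nB=\operatorname{Im}\Pi_{n'}B$. When all ranks are equal, the other terms of (3) vanish for almost every $y$. Deleting repeated rows multiplies the remaining densities by a common factor. So (6) reduces to Theorem 2.1.

**Remark 3.6** (Other architectures). We prove Proposition 3.3 and parts 1 and 2 for every feed-forward architecture built from fixed matrices and arbitrary functions shared across sites (Appendix A.1). This includes step-dependent operators, skip connections, zero padding, strides, average pooling and modules acting in the measurement domain.

### 3.4 Receptive fields and weight sharing

Let $\Gamma(p)=\{m:G[p,m]\ne0\}$. Call two pixels *adjacent* if their patches intersect. Define

$$O_K(n)=\{n\},\qquad O_{k-1}(n)=\bigcup_{p\in O_k(n)+\Delta}\Gamma(p).$$

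**Corollary 3.7.** *Let $K\ge2$. Suppose that the rows of $B$ are distinct, and that each $\Gamma(p)$ is connected and contains $p$.*

1. *We have $S_n=\{b_p:p\in O_1(n)+\Delta\}$. The only possible matching from $n'$ to $n'+g$ is $\pi:b_p\mapsto b_{p+g}$. It is a matching if and only if $\operatorname{Im}Q_\pi=\operatorname{Im}Q_{n'}$ and*
$$G[p+g,m+g]=G[p,m]\quad\text{for all }p\in O_2(n')+\Delta,\ m\in\Omega.\tag{8}$$
2. *If $B$ and $G$ are circular convolutions, then $\hat x_K$ is the LE-MMSE (3) for the patch $\Delta_K=K\Delta+(K-1)\Gamma(0)$. Here multiples denote repeated Minkowski sums.*
3. *If $G$ has no zero entry and $K\ge3$, then $\hat x_K=\hat x_{\mathcal G}$ with $\mathcal G=\{g:T_gG=GT_g,\ T_g\operatorname{Im}B=\operatorname{Im}B\}$.*

In this setting (6) has at most $N|\mathcal D|$ terms, as (3) does. A pixel borrows training values only from positions around which the physics is the same as around itself. By part 2, with $B=I$, one global average between two $3\times3$ modules already yields the E-MMSE.

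### 3.5 Inpainting, deconvolution and Fourier sampling

By a *blur* we mean circular convolution with a kernel $a$ that is positive on $\{-r_a,\dots,r_a\}^2$ and zero elsewhere, where $3\le2r_a+1<\min(H,W)$.

**Corollary 3.8.** *Let $G=I-BA$, $r\ge1$ and $K\ge2$.*

**(a)** *Inpainting. Let $A=B$ be a diagonal $0/1$ mask. Consider the paths $n'=p_0,p_1,\dots,p_j$ with $1\le j\le K$, steps in $\Delta$, and $p_1,\dots,p_{j-1}$ hidden. Let $E(n')$ be the set of their endpoints. Then $\hat x_K(y)[n']$ averages the values $x[n'+g]$ over $x\in\mathcal D$ and over the shifts $g$ with $A[p+g,p+g]=A[p,p]$ for all $p\in E(n')$. The weights are proportional to*
$$\exp\Big(-\frac1{2\sigma^2}\sum_{p\in E(n')\ \mathrm{observed}}\big(y[p]-x[p+g]\big)^2\Big).$$

**(b)** *Deconvolution, gradient step. Let $A$ be a blur and $B=\tau A^\top$, with $\tau>0$ and $\tau\|a\|^2\neq1$. Then $\hat x_K$ is the LE-MMSE with patch radius $Kr+2(K-1)r_a$.*

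**(c)** *Deconvolution, proximal step. Let $A$ be a blur and $B=(A^\top A+\lambda I)^{-1}A^\top$. For all but finitely many $\lambda>0$, $\hat x_K$ is the E-MMSE.*

**(d)** *Cartesian Fourier sampling. Let $W$ be prime, and let $\Lambda=-\Lambda$ be a proper subset of $\mathbb Z_W$ with a nonzero element. Let $A=B$ be the orthogonal projection onto the frequencies $\mathbb Z_H\times\Lambda$. Then $\hat x_K$ is the LE-MMSE for the strip $\{-Kr,\dots,Kr\}\times\mathbb Z_W$.*

*In cases (a), (c) and (d), consider also the ReLU networks that end with a data-consistency step, $F(y)=By+Gz^K$. Their MMSE estimator is $By+GG^+\big(\hat x_K(y)-By\big)$.*

For inpainting, depth enlarges the receptive field only through the hole. For deconvolution, the type of step matters. Gradient steps have the same optimum as one larger module, whereas one proximal step between two modules removes locality altogether.

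## 4 Memorization and generalization

Now let $\mathcal D$ consist of independent samples from a law $p_{\mathbf x}$ on $[0,1]^N$, counted with multiplicity. Let $R_{\rm test}(F)=\frac1N\mathbb E\|F(\mathbf y)-\mathbf x\|^2$ for a fresh image $\mathbf x\sim p_{\mathbf x}$.

Let $d_K=\max_n\operatorname{rank}Q_n$. Let $L$ be such that the row space of each $Q_n$ has an orthonormal basis $(\theta_i)$ with $\|A^\top\theta_i\|_1\le L$. One can always take $L=\sqrt N\|A\|$, and one can take $L=1$ in Corollary 3.8(a).

**Theorem 4.1** (Reconstruction guarantee). *For every $p_{\mathbf x}$,*

$$\mathbb E_{\mathcal D}\,R_{\rm test}(\hat x_K)\le\inf_{F\in\mathcal W_K}R_{\rm test}(F)+\frac4{|\mathcal D|}\Big(1+\frac{L}{\sigma\sqrt{2\pi}}\Big)^{d_K}.$$

We have $d_1\le P$, but $d_2$ can equal $N$. The next result shows that the resulting exponential cost does occur.

**Corollary 4.2** (One step against two). *In the setting of Corollary 3.8(c), let $\lambda$ be non-exceptional and let the singular values of $A$ lie in $[s,1]$, with $s>0$. Let the pixels of $\mathbf x$ be independent and uniform on $\{0,1\}$. Then*

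$$\mathbb E_{\mathcal D}\,R_{\rm test}(\hat x_1)\le\frac{\lambda^2}{s^4}+\frac{\sigma^2}{s^2}+\frac4{|\mathcal D|}\Big(1+\frac{\sqrt N}\sigma\Big)^{P},$$

*whereas for every $K\ge2$ and every dataset,*

$$R_{\rm test}(\hat x_K)\ge\frac14\Big(1-\sqrt{2\log(N|\mathcal D|)/N}\Big)_+^2.$$

*The lower bound also holds for the limit inferior of the test risks along any sequence in $\mathcal U_K^{\rm ReLU}$ that minimizes the training risk.*

A kernel of total mass one and central weight $(1+s)/2$ meets the hypothesis for all $N$. Fix $s$, take $\lambda$ and $\sigma$ small, and let $N\to\infty$ with $N^{P/2}\ll|\mathcal D|\le e^{o(N)}$. One step then reconstructs accurately. Two steps do asymptotically no better than the constant gray image, whose risk is $1/4$.

## 5 Discussion and conclusion

Formula (6) extends the analytic description of convolutional solvers from one step to any depth. The optimum is still a weighted average of training pixels. The physics decides which measurements are compared and which positions share their training data.

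When the data-consistency step is local, the optimum remains a local estimator. When it is not, the optimum can memorize even with $3\times3$ modules. Locality and equivariance of the modules are therefore not enough to explain the generalization of such solvers.

Like Theorem 2.1, our results concern unlimited capacity and exact minimization. The ReLU networks we construct can have large size and large weights. We make no claim that gradient descent finds them, and we report no experiments. We leave open the optimum under a bound on the weights, and a closed form for an arbitrary final linear layer.

## Appendix A. Mathematical formalism

In Appendices A, B.1 and B.2, the image $\mathbf x$ may have any law on $[0,1]^N$. The sum over $\mathcal D$ in (6) is then an integral against that law. Since $\mathbf y$ has a positive density, its null sets are the Lebesgue null sets.

### A.1 General architectures

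Layer $k\in\{1,\dots,K\}$ has finite nonempty sets $\Omega_k$ of *sites* and $J_k$ of *slots*. We set $\Omega_K=\Omega$ and $\Omega_0=\emptyset$. Each slot $j\in J_k$ carries an index $\ell=\ell(k,j)<k$ and matrices $B_{kj}\in\mathbb R^{\Omega_k\times M}$, $G_{kj}\in\mathbb R^{\Omega_k\times\Omega_\ell}$. A network in $\mathcal W_K$ computes

$$z^k[n]=f_k\Big(\big((B_{kj}y)[n],\ (G_{kj}z^\ell)[n]\big)_{j\in J_k}\Big),$$

where the $f_k$ are Borel and vector valued, and $f_K$ is scalar. In $\mathcal U_K$ and $\mathcal U_K^{\rm ReLU}$, every $f_k$ is scalar and receives only the sum of each pair.

Scheme (2) is the case $\Omega_k=\Omega$, $J_k=\Delta$, $\ell=k-1$, $B_{k\delta}=T_{-\delta}B$, and $G_{k\delta}=T_{-\delta}G$ for $k\ge2$.

### A.2 Terms and substitutions

A *term of level $k$* over a set $\mathcal A$ is a tuple $(t_j,\mu_j)_{j\in J_k}$. Here $t_j\in\mathcal A$, and $\mu_j$ is a finite formal real combination of terms of level $\ell(k,j)$. There are no terms of level $0$. The letters of a term are the $t_j$, together with the letters of the terms that have a nonzero coefficient in some $\mu_j$.

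A map $\pi$ defined on the letters acts recursively: it sends $t_j$ to $\pi(t_j)$, and $\sum c_V\langle V\rangle$ to $\sum c_V\langle\pi V\rangle$. Induction on the level gives $\rho(\pi V)=(\rho\circ\pi)V$, and shows that each letter of $\pi V$ is the image of a letter of $V$. If $\pi$ is injective, then $\pi^{-1}(\pi V)=V$, so the letters of $\pi V$ are exactly the images of those of $V$.

Let $\mathcal B$ be the finite set of rows of the matrices $B_{kj}$. The views are the following terms over $\mathcal B$:

$$V^k_n=\Big(B_{kj}[n,\cdot],\ \sum_mG_{kj}[n,m]\langle V^\ell_m\rangle\Big)_{j\in J_k}.$$

For any map $\rho$ on $\mathcal B$, injective or not, linearity gives

$$\rho V^k_n=\Big(\rho(B_{kj}[n,\cdot]),\ \sum_mG_{kj}[n,m]\langle\rho V^\ell_m\rangle\Big)_{j\in J_k}.\tag{9}$$

Matchings, $\mathcal X_K$ and $\hat x_K$ are defined as in Section 3. Let $\mathrm{ev}_y(b)=by$ be the value of the letter $b$ on $y$. A vector in $\mathbb R^{S_{n'}}$ is a map from letters to numbers. In this sense $Q_\pi y=\mathrm{ev}_y\circ\pi$.

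### A.3 Regular maps

The condition $\operatorname{Im}Q_\pi=\operatorname{Im}Q_{n'}$ means $\ker Q_\pi^\top=\ker Q_{n'}^\top$. Equivalently, $\pi$ extends to a linear bijection between the spans of $S_{n'}$ and $S_n$. Matchings can therefore be composed and inverted, and they partition $\Omega$ into *classes*.

Let $C$ be the class of $n'$, and let $\kappa$ be the number of matchings from $n'$ to itself. Each $n\in C$ occurs exactly $\kappa$ times in $\mathcal L(n')$. Let $\nu$ be the sum over $(n,\pi)\in\mathcal L(n')$ of the laws of $Q_\pi\mathbf y$. If $F$ and $h$ satisfy (5), then

$$\kappa\sum_{n\in C}\mathbb E\big(F(\mathbf y)[n]\big)^2=\int h^2\,d\nu.\tag{10}$$

Call $F:\mathbb R^M\to\mathbb R^N$ *regular* if it is bounded, continuous, and satisfies

$$(n,\pi)\in\mathcal L(n')\ \text{ and }\ Q_\pi y=Q_{n'}y'\quad\Longrightarrow\quad F(y)[n]=F(y')[n'].\tag{11}$$

This notion does not depend on the law of $\mathbf x$.

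**Lemma A.1.** *The space $\mathcal X_K$ is linear and closed. The regular maps form a dense subset of it.*

*Proof.* Linearity is clear. Let $F_i\in\mathcal X_K$ converge to $F$. By (10), the associated functions $h_i$ form a Cauchy sequence in $L^2(\nu)$. Their limit satisfies (5) for $F$, so $\mathcal X_K$ is closed.

A regular $F$ satisfies (5) with $h(v)=F(Q_{n'}^+v)[n']$, because $Q_\pi y\in\operatorname{Im}Q_{n'}$.

Now let $F\in\mathcal X_K$. In each class $C$ fix a pixel $n_0$, with associated $h,\nu,\kappa$. Approximate $h$ in $L^2(\nu)$ by a bounded continuous function $\tilde h$. For $n\in C$, set

$$\tilde F(y)[n]=\frac1\kappa\sum_{\rho:\,(n,\rho)\in\mathcal L(n_0)}\tilde h(Q_\rho y).$$

Under the hypothesis of (11), the map $\rho\mapsto\pi\circ\rho$ is a bijection from the matchings $n_0\to n'$ to the matchings $n_0\to n$, and $Q_{\pi\circ\rho}y=Q_\rho y'$. So $\tilde F$ is regular. By (5) and Jensen's inequality, the pixels of $C$ contribute at most $\kappa^{-1}\int(\tilde h-h)^2d\nu$ to $\mathbb E\|\tilde F(\mathbf y)-F(\mathbf y)\|^2$. ∎

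Let $Y$ be the set of $y\in\mathbb R^M$ with the following two properties.

- The map $\mathrm{ev}_y$ is injective on $\mathcal B$.
- If $Q,Q'$ have the same size, each has distinct letters as rows, and $Qy\in\operatorname{Im}Q'$, then $\operatorname{Im}Q\subset\operatorname{Im}Q'$.

The complement of $Y$ is a finite union of proper subspaces. Thus $Y$ is open and has probability one.

**Lemma A.2.** *Let $F$ be regular and let $y,y'\in Y$. If $\mathrm{ev}_yV_n=\mathrm{ev}_{y'}V_{n'}$, then $F(y)[n]=F(y')[n']$.*

*Proof.* Comparing letters gives $\mathrm{ev}_y(S_n)=\mathrm{ev}_{y'}(S_{n'})$. Hence $\pi=\mathrm{ev}_y^{-1}\circ\mathrm{ev}_{y'}$ is a bijection $S_{n'}\to S_n$ with $\pi V_{n'}=V_n$ and $Q_\pi y=Q_{n'}y'$. This vector lies in both $\operatorname{Im}Q_\pi$ and $\operatorname{Im}Q_{n'}$. The second property of $Y$, applied to $y$ and then to $y'$, shows that these two spaces are equal. So $\pi$ is a matching and (11) applies. ∎

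## Appendix B. Analytical solution

### B.1 The maps computed by unrolled networks

**Lemma B.1.** $\mathcal W_K\cap L^2\subset\mathcal X_K$.

*Proof.* Given $f_1,\dots,f_K$, define $\Phi_k$ on the terms of level $k$ over $\mathbb R$ by

$$\Phi_k\big((t_j,\mu_j)_j\big)=f_k\big((t_j,\Phi_\ell(\mu_j))_j\big),$$

where $\Phi_\ell$ is extended linearly to formal combinations. By (9) and induction, $z^k[n]=\Phi_k(\mathrm{ev}_yV_n^k)$.

Put $h(v)=\Phi_K(vV_{n'})$ for $v\in\mathbb R^{S_{n'}}$. This is a finite composition of the $f_k$ and of linear maps, so it is Borel. For $(n,\pi)\in\mathcal L(n')$ we have $\mathrm{ev}_yV_n=(\mathrm{ev}_y\circ\pi)V_{n'}$. Hence $z^K[n]=h(Q_\pi y)$. ∎

**Lemma B.2.** *Every regular map $F$ agrees on $Y$ with an element of $\mathcal W_K$.*

*Proof.* For $k<K$, let $f_k$ list all monomials of degree less than $2|\Omega_k|$ in its argument. Let $u_n^k(y)$ be the argument of $f_k$ at site $n$. It is continuous in $y$. We show by induction on $k$ that

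$$u^k_n(y)=u^k_{n'}(y')\quad\Longrightarrow\quad\mathrm{ev}_yV_n^k=\mathrm{ev}_{y'}V^k_{n'}.$$

Assume the left side and fix a slot $j$. The first entries of this slot agree. If $\ell=0$, there is nothing more to check. Otherwise, the signed measures

$$\sum_mG_{kj}[n,m]\,\delta_{u_m^\ell(y)}\qquad\text{and}\qquad\sum_mG_{kj}[n',m]\,\delta_{u_m^\ell(y')}$$

have the same moments of degree less than $2|\Omega_\ell|$. Together they are carried by at most $2|\Omega_\ell|$ points. For each of these points, some product of at most $2|\Omega_\ell|-1$ affine functions equals one there and vanishes at the others. So the two measures are equal.

By induction, the assignment $u_m^\ell(y)\mapsto\mathrm{ev}_yV_m^\ell$ is a well-defined map. Applying it to the atoms shows that the two formal combinations in (9) are equal. This completes the induction.

By Lemma A.2, we may now set $f_K(u_n^K(y))=F(y)[n]$ for $y\in Y$, and $f_K=0$ at all other arguments. For an open set $U\subset\mathbb R$, the set $\{u_n^K(y):n\in\Omega,\ y\in Y,\ F(y)[n]\in U\}$ is a finite union of continuous images of open sets. It is therefore a countable union of compact sets, and $f_K$ is Borel. ∎

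**Lemma B.3.** *Let $F$ be regular, with entries in a compact interval $\mathcal I$. Then $F$ is an $L^2$ limit of networks in $\mathcal U_K^{\rm ReLU}$ whose output is clipped to $\mathcal I$. Under the hypotheses of Theorem 3.4(3), the same module can be used at all steps.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Because the outputs are clipped, it suffices to approximate $F$ entrywise within $\varepsilon$ on a set of probability at least $1-2\varepsilon$.

*Quantization.* Choose a compact set $Y_0\subset Y$ of probability at least $1-\varepsilon$. For $\eta>0$, let $q(t)=\lfloor t/\eta+1/2\rfloor$ and $\bar V_n^k(y)=(q\circ\mathrm{ev}_y)V_n^k$. By compactness, once $\eta$ is small, $q\circ\mathrm{ev}_y$ is injective on $\mathcal B$ for all $y\in Y_0$. We claim that for small $\eta$ and all $y,y'\in Y_0$,

$$\bar V_n^K(y)=\bar V_{n'}^K(y')\quad\Longrightarrow\quad|F(y)[n]-F(y')[n']|\le\varepsilon.\tag{12}$$

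As in Lemma A.2, the left side yields a bijection $\pi$ with $\pi V_{n'}=V_n$ and $\|Q_\pi y-Q_{n'}y'\|_\infty\le\eta$. Suppose that (12) fails along a sequence $\eta\to0$. Pass to a subsequence on which $n,n',\pi$ are constant and $y,y'$ converge to $\bar y,\bar y'\in Y_0$. Then $Q_\pi\bar y=Q_{n'}\bar y'$, so $\mathrm{ev}_{\bar y}V_n=\mathrm{ev}_{\bar y'}V_{n'}$. By continuity, $|F(\bar y)[n]-F(\bar y')[n']|\ge\varepsilon$. This contradicts Lemma A.2.

Fix such an $\eta$. Almost surely no value $b\mathbf y$ is a discontinuity of $q$, since it has a density when $b\neq0$ and $q$ is continuous at $0$. Choose a compact set $Y_1\subset Y_0$, of probability at least $1-2\varepsilon$, that avoids this null set.

Each $\bar V_n^k$ is locally constant on $Y_1$, so the set $\mathcal C_k=\{\bar V_n^k(y):n\in\Omega_k,\ y\in Y_1\}$ is finite. By (12), there is a function $c$ on $\mathcal C_K$ with $|c(\bar V_n^K(y))-F(y)[n]|\le\varepsilon$ for all $y\in Y_1$ and all $n$.

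*Coding.* Let $L_0$ bound $|by|$ for $b\in\mathcal B$ and $y\in Y_1$. Only finitely many combinations $\mu_j$ occur in the slots of elements of $\mathcal C_1,\dots,\mathcal C_K$. By (9), they are vectors in the space with basis $\mathcal C_1\sqcup\dots\sqcup\mathcal C_{K-1}$. A linear form chosen outside finitely many hyperplanes is injective on them. Rescale it so that distinct combinations receive values more than $2L_0$ apart, and denote it also by $c$. For $y\in Y_1$, define

$$u_n^k(y)=\Big((B_{kj}y)[n]+\sum_mG_{kj}[n,m]\,c\big(\bar V_m^\ell(y)\big)\Big)_{j\in J_k}.$$

By (9), coordinate $j$ equals $(B_{kj}y)[n]+c(\mu_j)$, where $\mu_j$ is the combination in slot $j$ of $\bar V_n^k(y)$. Because of the spacing, this number determines $\mu_j$, and then $(B_{kj}y)[n]$. So $u_n^k(y)$ determines $\bar V_n^k(y)$. The sets

$$Z_V=\{u_n^k(y):n\in\Omega_k,\ y\in Y_1,\ \bar V_n^k(y)=V\},\qquad V\in\mathcal C_k,$$

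are therefore pairwise disjoint. They are compact, because $u_n^k$ is continuous and $\bar V_n^k$ is locally constant on $Y_1$.

*Realization.* ReLU networks with one hidden layer are uniformly dense in the continuous functions on any compact subset of Euclidean space (Leshno et al., 1993). So there are such networks $h_V$ with $h_V\ge1$ on $Z_V$ and $h_V\le0$ on the other sets of level $k$. Put

$$f_k=\sum_{V\in\mathcal C_k}c(V)\big(\mathrm{ReLU}(h_V)-\mathrm{ReLU}(h_V-1)\big).$$

This function equals $c(V)$ exactly on $Z_V$. By induction, for $y\in Y_1$ the argument of $f_k$ at site $n$ is $u_n^k(y)$, and $z^k[n]=c(\bar V_n^k(y))$. Thus $z^K$ is within $\varepsilon$ of $F$ on $Y_1$. Clipping to $\mathcal I$ preserves this bound and is itself a ReLU operation.

*Shared module.* In scheme (2), suppose that the rows of $B$ are distinct. For $y\in Y_1$, the terms $\bar V_m^{k-1}(y)$, $m\in\Omega$, then have distinct letters in slot $\delta=0$, so nothing cancels in (9). If $G$ has no zero row, each $\mu_j$ at level $k\ge2$ is a nonzero combination of elements of $\mathcal C_{k-1}$. At level $1$ it is zero. Hence $u_n^k(y)$ also determines $k$, and the sets $Z_V$ are disjoint across all levels. The realization step, applied to all these sets at once, gives a single function that serves at every step. ∎

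*Proof of Proposition 3.3.* ReLU networks grow at most linearly, so $\mathcal U_K^{\rm ReLU}\subset L^2$. By Lemmas A.1 and B.1, the three closures are contained in $\mathcal X_K$. By Lemma B.3, the smallest of them contains the regular maps, which are dense in $\mathcal X_K$. ∎

### B.2 Proof of Theorem 3.4

Fix $n'$. For $v\in\operatorname{Im}Q_{n'}$, let

$$\begin{aligned}\alpha_x(v)&=\sum_{(n,\pi)\in\mathcal L(n')}x[n]\,\mathcal N(v;Q_\pi Ax,\sigma^2Q_\pi Q_\pi^\top),\\ \beta_x(v)&=\sum_{(n,\pi)\in\mathcal L(n')}\mathcal N(v;Q_\pi Ax,\sigma^2Q_\pi Q_\pi^\top).\end{aligned}$$

Let $\alpha=\mathbb E\alpha_{\mathbf x}$ and $\beta=\mathbb E\beta_{\mathbf x}$. All these Gaussians have the same support $\operatorname{Im}Q_{n'}$. On it, $\alpha$ and $\beta$ are continuous, $\beta$ is positive, and $\beta$ is the density of $\nu$. Formula (6) reads $\hat x_K(y)[n']=(\alpha/\beta)(Q_{n'}y)$.

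**Admissibility.** The map $\hat x_K$ is continuous, with entries in $[0,1]$. To check (11), let $(n,\rho)\in\mathcal L(n')$ and $Q_\rho y=Q_{n'}y'$. The map $(m,\pi)\mapsto(m,\pi\circ\rho)$ is a bijection from $\mathcal L(n)$ to $\mathcal L(n')$. The matrices $Q_\rho$ and $Q_{\pi\circ\rho}$ are obtained from $Q_n$ and $Q_\pi$ by the same reordering of rows. Therefore

$$\mathcal N(Q_ny;Q_\pi Ax,\sigma^2Q_\pi Q_\pi^\top)=\mathcal N(Q_{n'}y';Q_{\pi\circ\rho}Ax,\sigma^2Q_{\pi\circ\rho}Q_{\pi\circ\rho}^\top),$$

and $\hat x_K(y)[n]=\hat x_K(y')[n']$. So $\hat x_K$ is regular. In particular, it satisfies (5) with $h=\alpha/\beta$. By Lemma B.2, it agrees almost everywhere with an element of $\mathcal W_K$.

**Optimality.** Let $F\in\mathcal X_K$, with $h$ as in (5), and let $C$ be the class of $n'$. Conditioning on $\mathbf x$ gives

$$\begin{aligned}\kappa\sum_{n\in C}\mathbb E\Big[F(\mathbf y)[n]\,\big(\hat x_K(\mathbf y)[n]-\mathbf x[n]\big)\Big]&=\sum_{(n,\pi)\in\mathcal L(n')}\mathbb E\Big[h(Q_\pi\mathbf y)\Big(\frac\alpha\beta(Q_\pi\mathbf y)-\mathbf x[n]\Big)\Big]\\&=\int_{\operatorname{Im}Q_{n'}}h\,\Big(\frac\alpha\beta\,\beta-\alpha\Big)\,dv=0.\end{aligned}$$

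The integrals converge because $h\in L^2(\nu)$ and the other factor in each expectation is bounded. Summing over classes shows that $\hat x_K(\mathbf y)-\mathbf x$ is orthogonal to $\mathcal X_K$.

Since $F-\hat x_K\in\mathcal X_K$, identity (7) follows on $\mathcal X_K$. By Lemma B.1 it holds on $\mathcal W_K\cap L^2$. For $F\notin L^2$, both sides are infinite. This proves part 1.

Parts 2 and 3 follow from (7) and Lemma B.3, applied to $\hat x_K$ with $\mathcal I=[0,1]$. ∎

### B.3 Proof of Corollary 3.7

Identify the letter $b_p$ with the pixel $p$. The view $V_m^k$ has the letter $m$ in slot $\delta=0$. Distinct pixels thus have distinct views, and nothing cancels. Since $p\in\Gamma(p)$, we have $O_k(n)+\Delta\subset O_{k-1}(n)$. It follows that $S_n=O_1(n)+\Delta$.

The sets $O_k(n)$ are connected, by downward induction on $k$. Indeed, $O_{k-1}(n)$ contains $O_k(n)$ and is a union of connected sets $\Gamma(p)$. Each of these contains a point $p$ equal or adjacent to a point of $O_k(n)$.

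Let $\pi$ be injective. Comparing the letters in slot $0$ of the terms in each formal sum shows that $\pi V_m^k=V^k_{\pi(m)}$ holds if and only if both of the following hold:

- **(i)** $\pi(m+\delta)=\pi(m)+\delta$ for all $\delta\in\Delta$.
- **(ii)** If $k\ge2$, then for each $p\in m+\Delta$ the map $\pi$ sends $\Gamma(p)$ onto $\Gamma(\pi(p))$, and every $m'\in\Gamma(p)$ satisfies $G[\pi(p),\pi(m')]=G[p,m']$ and $\pi V_{m'}^{k-1}=V^{k-1}_{\pi(m')}$.

Suppose $\pi V_{n'}=V_{n'+g}$. Then $\pi(n')=n'+g$. Iterating (ii) gives (i) and (ii) for every $k$ and every $m\in O_k(n')$. By (i), the difference $\pi(p)-p$ is constant on each patch centered in $O_1(n')$. By connectedness it equals $g$ on all of $S_{n'}$. Then (ii) with $k=2$ gives (8).

Conversely, assume (8) and let $\pi$ be the translation by $g$. Induction on $k$ gives $\pi V_m^k=V_{m+g}^k$ for all $m\in O_k(n')$. This proves part 1.

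In part 2, we have $\Gamma(p)=p+\Gamma(0)$, so $S_n=n+\Delta_K$. Condition (8) always holds, and $Q_\pi=Q_{n'}T_g^{-1}$ has the same range as $Q_{n'}$. Every translation is a matching, and (6) becomes (3) for the patch $\Delta_K$.

In part 3, we have $O_2(n')=\Omega$. Up to a common ordering of rows, $Q_{n'}=B$ and $Q_\pi=T_{-g}B$. The matchings are therefore the translations by $g\in\mathcal G$. Since $x[n'+g]=(T_{-g}x)[n']$, replacing $g$ by $-g$ turns (6) into (4). ∎

### B.4 Proof of Corollary 3.8

**(a)** Here $G=I-A$. Put $p=m+\delta$. Slot $\delta$ of $V_m^k$ is $(b_p,0)$ if $p$ is observed. If $p$ is hidden, it is $(0,\langle V_p^{k-1}\rangle)$ for $k\ge2$ and $(0,0)$ for $k=1$. So $V_{n'}$ is the tree of the paths in the statement, each labeled by the row of its endpoint.

A matching extends to a linear bijection, so it preserves whether a letter is zero. By induction on the length of the path, a matching from $n'$ to $n'+g$ forces $p$ and $p+g$ to have the same mask value for all $p\in E(n')$, and sends $b_p$ to $b_{p+g}$. Conversely, when the mask values agree, this map is a matching. The nonzero letters are orthonormal, which gives the stated weights.

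**(b)** The rows of $A^\top$ have distinct supports. The kernel of $A^\top A$ is positive exactly on $\{-2r_a,\dots,2r_a\}^2$, and the diagonal entries of $G$ equal $1-\tau\|a\|^2\ne0$. So $\Gamma(0)$ is that square, and Corollary 3.7(2) applies.

**(c)** The rows of $B=A^\top(AA^\top+\lambda I)^{-1}$ are distinct, because those of $A^\top$ are. Each entry of $G=\lambda(A^\top A+\lambda I)^{-1}$ is a rational function of $\lambda$, with expansion $\sum_{j\ge0}(-\lambda)^{-j}(A^\top A)^j[p,m]$ at infinity. This function is not identically zero, since $(A^\top A)^j$ has positive entries for large $j$. Outside finitely many $\lambda$, we get $\Gamma(0)=\Omega$ and hence $\Delta_K=\Omega$.

**(d)** The sampled frequencies generate the dual group of $\Omega$. So the kernel of $A$ has no nonzero period, and the rows of $B$ are distinct. The kernel of $G=I-A$ vanishes outside $\{0\}\times\mathbb Z_W$, and at $(0,t)$ it equals $W^{-1}\sum_{\xi\notin\Lambda}\omega^{\xi t}$, where $\omega=\exp(2\pi\mathrm i/W)$. This is positive for $t=0$. It is nonzero for $t\ne0$, because for prime $W$ no nonempty proper subset of the $W$-th roots of unity sums to zero. Thus $\Gamma(0)=\{0\}\times\mathbb Z_W$, and Corollary 3.7(2) applies.

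**Final data-consistency step.** We first check that $G\mathcal X_K\subset\mathcal X_K$. In (a), this holds because matched pixels have the same mask value. In (c) and (d), $\mathcal X_K$ consists of the square-integrable modules with patch $\Delta_K$ applied to $By$, and $\Delta_K+\Gamma(0)=\Delta_K$.

As $G$ is symmetric, $G^+$ is a polynomial in $G$ and also preserves $\mathcal X_K$. The map $y\mapsto By$ lies in $\mathcal W_K\cap L^2$. Hence $z^\star=G^+(\hat x_K-By)$ belongs to $\mathcal X_K$. Put $F^\star=By+Gz^\star$.

Let $z\in\mathcal X_K$ and $F=By+Gz$. At each $y$, the vector $F-F^\star$ lies in $\operatorname{Im}G$, while $F^\star-\hat x_K$ is orthogonal to $\operatorname{Im}G$. Applying (7) to $F$ and $F^\star$ gives

$$R(F)=R(F^\star)+\mathbb E\|F(\mathbf y)-F^\star(\mathbf y)\|^2.$$

By Proposition 3.3, $z^\star$ is a limit of ReLU networks, and the claim follows. ∎

## Appendix C. Test risk

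### C.1 Proof of Theorem 4.1

Apply Theorem 3.4 with the law $p_{\mathbf x}$, and call the resulting estimator $\hat x_K^\star$. The empirical estimator $\hat x_K$ is regular. By (7), its excess test risk is $\frac1N\mathbb E\|\hat x_K(\mathbf y)-\hat x_K^\star(\mathbf y)\|^2$.

Fix a class $C$ and a pixel $n'\in C$. Let $\alpha,\beta$ be the means of $\alpha_x,\beta_x$ under $p_{\mathbf x}$, and let $\bar\alpha,\bar\beta$ be their averages over $\mathcal D$. Put $h=\alpha/\beta$ and $\bar h=\bar\alpha/\bar\beta$. By (10), the class contributes $(N\kappa)^{-1}\int(\bar h-h)^2\beta\,dv$ to the excess risk. At each $v$,

$$\beta(\bar h-h)=(\bar\alpha-h\bar\beta)+(\bar h-h)(\beta-\bar\beta).$$

The variable $\alpha_{\mathbf x}-h\beta_{\mathbf x}$ is centered and bounded in absolute value by $\beta_{\mathbf x}$. Also $|\bar h-h|\le1$. Each of the two terms on the right therefore has second moment at most $\mathbb E\beta_{\mathbf x}^2/|\mathcal D|$. Since $\mathbb E\beta_{\mathbf x}^2\le\beta\sup_x\beta_x$,

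$$\mathbb E_{\mathcal D}\int(\bar h-h)^2\beta\,dv\le\frac4{|\mathcal D|}\sum_{(n,\pi)\in\mathcal L(n')}\int\sup_{x\in[0,1]^N}\mathcal N(v;Q_\pi Ax,\sigma^2Q_\pi Q_\pi^\top)\,dv.$$

Write $Q_\pi=U\Theta$, where $\Theta$ has the orthonormal rows $\theta_1^\top,\dots,\theta_d^\top$, $d\le d_K$, and $U$ is injective. The change of variables $v=Ut$ turns the last integral into

$$\int_{\mathbb R^d}\sup_x\mathcal N(t;\Theta Ax,\sigma^2I_d)\,dt.$$

Coordinate $i$ of $\Theta Ax$ ranges over an interval of length $\|A^\top\theta_i\|_1\le L$. Taking the supremum separately in each coordinate bounds the integral by $\big(1+L/(\sigma\sqrt{2\pi})\big)^{d}$. Finally $|\mathcal L(n')|=\kappa|C|$, and summing over the classes gives the result. ∎

### C.2 Proof of Corollary 4.2

**One step.** Apply Theorem 4.1 with $d_1\le P$ and $L=\sqrt N$, and compare with $F(y)=By$. We have $B\mathbf y-\mathbf x=-G\mathbf x+B\mathbf e$, with $\|G\|\le\lambda/s^2$ and $\|B\|\le1/s$. Hence $R_{\rm test}(F)\le\lambda^2/s^4+\sigma^2/s^2$.

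**Two or more steps.** By Corollary 3.8(c), $\hat x_K(\mathbf y)$ lies in the convex hull of the at most $N|\mathcal D|$ shifted training images $z$. The vector $\xi=2\mathbf x-\mathbf 1$ has independent uniform signs as entries. By the Cauchy–Schwarz inequality,

$$\sqrt N\,\|\mathbf x-\hat x_K(\mathbf y)\|\ge\xi^\top\big(\mathbf x-\hat x_K(\mathbf y)\big)\ge\frac N2-\max_z\,\xi^\top\big(z-\tfrac12\mathbf 1\big).$$

Each variable in the maximum is centered and sub-Gaussian with variance factor $N/4$. The expected maximum of $m$ such variables is at most $\sqrt{2(N/4)\log m}$ (Boucheron et al., 2013, §2.5). Therefore

$$\frac1{\sqrt N}\,\mathbb E\|\mathbf x-\hat x_K(\mathbf y)\|\ge\frac12\Big(1-\sqrt{2\log(N|\mathcal D|)/N}\Big),$$

and Jensen's inequality gives the lower bound.

**Minimizing sequences.** Such a sequence converges to $\hat x_K$ in $L^2$ for the training law of $\mathbf y$, which has a positive density. Every subsequence thus has a further subsequence converging Lebesgue almost everywhere. Fatou's lemma under the test law gives the last assertion. ∎
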